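\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}

\title{Continuous approximation by overlapping Convolutional Neural Networks through a logarithmic bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many values a convolutional layer must pass on if the network is to approximate every continuous function of $n$ variables, although no window sees the whole input. We show that $(1+o(1))\log_2 n$ values can suffice. For circular padding, stride $s$ and kernel length $k$, put $p=n/(n-k)$. If one input entry is a fixed marker, the least number of channels lies between $2^{-p}s/(8p)$ and $\lceil 2^{9-p}s\rceil$. Hence a single channel becomes universal at $p=(1+o(1))\log_2 s$. Without the marker the upper bound grows by at most $p$, and exactly two channels are needed when $C\log_2^2(2s)\le p\le s$. The construction rests on a new superposition theorem of Kolmogorov type, which is optimal up to a constant factor.
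\end{abstract}

\section{Introduction}
A learned solver for an inverse problem replaces a continuous reconstruction map by a network. A basic requirement on the architecture is therefore that it be \emph{universal}: its output functions should be dense in the space $C(X)$ of continuous functions on the compact input set $X$. Throughout, $\|\cdot\|$ is the supremum norm, $I=[-1,1]$, and coordinates are indexed by $\Z_n$. A function \emph{ignores} $B\subseteq\Z_n$ if it does not depend on the coordinates in $B$. We fix a continuous sigmoidal function $\varphi$, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Chang \cite{Chang} considered cascades of convolutional blocks with a single channel between blocks. Each block applies one shallow network $h$, of unrestricted width, to every window of its input. That paper states that such convolutional neural networks (CNNs) are universal, with disjoint or overlapping windows. Its proof treats only targets that have the same compositional form as the network, and for continuous $\varphi$ the statement fails on a cube. For example, take two disjoint windows of length two. Then $h(y)=h(-y)$ for some unit vector $y$, so the network cannot tell $(y,y)$ from $(y,-y)$ and cannot approximate the inner product.

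This example suggests that a layer must retain about $n$ numbers until some position sees the whole input. The universal CNNs of Zhou \cite{Zhou}, He, Li and Xu \cite{HLX}, Lin, Shen and Li \cite{LSL} and Wang and Wu \cite{WW} all do so. The closest work to ours is that of Syed, Nambiar and Siegel \cite{SNS} on Janossy pooling, where the features are sums of functions of some of the variables. They prove lower bounds on the number of features. They also observe that all known nontrivial constructions use features independent of the target, which forces their number to be at least the input dimension.

We show that features which depend on the target can be exponentially fewer, and that this makes Chang's single-channel network universal once its windows wrap around and overlap enough. The first result concerns superpositions.

\begin{theorem}\label{t1}
Let $N\ge3$ and $r\ge1$, and let $B_1,\dots,B_N\subseteq\Z_n$ be nonempty and pairwise disjoint. If $n<r2^{N-3}$, there are $\psi_i,\psi_i'\in C(I^n)$, with $\psi_i$ ignoring $B_1$ and $\psi_i'$ ignoring $B_2$, such that every $F\in C(I^n)$ can be written exactly as
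\begin{equation}\label{e1}
F=\sum_{i=1}^{r}g_i(\psi_i+\psi_i')+\sum_{j=1}^{N}F_j ,
\end{equation}
where $g_i\in C(\R)$ and $F_j\in C(I^n)$ ignores $B_j$. If $n\ge3r2^N$, there are blocks $B_1,\dots,B_N$ for which the functions \eqref{e1} are not dense in $C(I^n)$, even when $\psi_i$ and $\psi_i'$ are allowed to vary.
\end{theorem}

Thus \emph{one} outer function suffices as soon as $N>\log_2n+3$. Without the second sum, Kolmogorov's $2n+1$ outer functions \cite{Kol} are necessary for any fixed continuous inner functions \cite{Ste}. The second sum alone is never dense. For indexed Janossy pooling of arity $N-1$ on $N$ points of $[0,1]^d$, Theorem \ref{t1} and Lemma \ref{collision} place the optimal latent dimension between $2d\,2^{-N}$ and $2+8Nd\,2^{-N}$. The bounds in \cite{SNS} are of order $d^{1/(N-1)}$ for fixed $N$, and of order $Nd$. Theorem \ref{t1} is proved in Section \ref{s2}.

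We turn to CNNs. Let $n=ms$, and let $k$ be a multiple of $s$ with $s\le k<n$. With circular padding, the windows of length $k$ and stride $s$ are $\bx_j=(x_{js},\dots,x_{js+k-1})$, $j\in\Z_m$. A CNN with $c$ channels is a function
\begin{equation}\label{e2}
G(x)=g\bigl(h(\bx_1),\dots,h(\bx_m)\bigr),
\end{equation}
where $g:\R^{cm}\to\R$ and the components of $h:\R^k\to\R^c$ are finite sums of terms $\beta\varphi(w\cdot y+b)$. For $c=1$ this is Chang's overlapping network with two blocks, applied to the periodically extended input. Let $c^*(X)$ be the least $c$ for which these networks are universal on $X$. We first consider the \emph{marked cube} $E=\{-1\}\times[0,1]^{n-1}$, on which $x_0=-1$ shows where the signal begins.

\begin{theorem}\label{t2}
Let $p=n/(n-k)$. Then
\[
\frac{2^{-p}s}{8p}<c^*(E)\le\lceil 2^{9-p}s\rceil .
\]
Moreover, if $c\le 2^{-p}s/(8p)$, some $F\in C(E)$ with $\|F\|=1$ has distance at least $1$ from every function $g(h_1(\bx_1),\dots,h_m(\bx_m))$ with continuous $h_j:\R^k\to\R^c$ and arbitrary $g$.
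\end{theorem}

For $s\ge2$, one channel is therefore universal if $p\ge\log_2s+9$, and is not if $p\le\log_2s-\log_2\log_2s-3$. Taking $k=n-s$ gives $m=p$, so a layer with only $(1+o(1))\log_2n$ outputs can be universal. The last assertion shows that neither depth nor the removal of weight sharing can lower the leading constant. Theorem \ref{t2} is proved in Section \ref{s3}, where we also remove the marker.

Several ingredients are borrowed. Repeated approximation of the residual is Kolmogorov's method, used here in the Baire category form of Kahane \cite{Kah}. A similar change at $\log_2n$ players is known in number-on-the-forehead communication, for special Boolean functions such as the generalized inner product \cite{Gro,BGKL}. Forcing a collision between two separated compact sets is the lower-bound strategy of \cite{Wag,SNS}, and the characteristic class we use for it is standard in hyperplane equipartition problems \cite{MVZ}. To our knowledge, the construction in Lemma \ref{contraction} is new.

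\section{Proof of Theorem \ref{t1}}\label{s2}
With weight sharing in mind, we allow one inner function to be used at several positions. Distances between points are measured in the maximum norm.

\begin{definition}
Let $(U_\lambda)$ be a finite family of nonempty subsets of $\Z_n$, and let $\mathcal X=\prod_\lambda C(I^{U_\lambda})$. A \emph{view} is a pair $v=(\lambda,a)$ with a shift $a\in\Z_n$. It \emph{sees} the coordinates in $U_\lambda+a$. For $x\in I^n$ and $\psi=(\psi_\lambda)\in\mathcal X$ we put $x_v=(x_{l+a})_{l\in U_\lambda}$ and $\psi_v(x)=\psi_\lambda(x_v)$.
\end{definition}

\begin{definition}
An \emph{admissible system} consists of pairwise disjoint nonempty blocks $B_j\subseteq\Z_n$, an integer $q\ge1$, and $2r$ distinct views $v_1,v_1',\dots,v_r,v_r'$ such that
\begin{itemize}
\item[(A1)] for each $i$, the views $v_i$ and $v_i'$ together see every coordinate;
\item[(A2)] each of the views sees at least $q+1$ whole blocks;
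\item[(A3)] $r2^q>2n$.
\end{itemize}
For $\psi\in\mathcal X$ we write $\Psi_i=\psi_{v_i}+2\psi_{v_i'}$.
\end{definition}

The idea of the next lemma is as follows. The value $\Psi_i(x)$ locates $x$ in a small box, unless $x$ is near a wall of some box. We give every wall its own position. Then a single coordinate that lies near a wall names a box which may contain $x$, and at most $n$ boxes are named in this way. Whether a named box is correct is a product of tests on the blocks. A product of $q$ such tests differs by at most $2^{-q}$ from a sum of functions that each ignore a block.

\begin{lemma}\label{contraction}
Given an admissible system, put $L=r+2n$ and $\theta=1-(r-2n2^{-q})/(2L)<1$. For $F\in C(I^n)$ with $\|F\|=1$, let $\mathcal O(F)$ be the set of $\psi\in\mathcal X$ such that
\[
\Bigl\|F-\sum_ig_i(\Psi_i)-\sum_jF_j\Bigr\|<\theta
\]
for some $g_i\in C(\R)$ and $F_j\in C(I^n)$ of norm at most $1$, with $F_j$ ignoring $B_j$. Then $\mathcal O(F)$ is open and dense in $\mathcal X$.
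\end{lemma}

\begin{proof}
The set is open because each $g_i$ is uniformly continuous on bounded sets. To prove density, fix $\psi^0\in\mathcal X$ and $0<\varepsilon<1-\theta$. Choose $\delta>0$ such that $F$ and all $\psi^0_\lambda$ vary by less than $\varepsilon$ between points at distance at most $4\delta$.

\emph{Step 1: boxes.} For each $\lambda$, cover $I^{U_\lambda}$ by a finite list of closed axis-parallel boxes $Q\subset\R^{U_\lambda}$ with sides shorter than $\delta$, each containing a chosen point $z_Q\in I^{U_\lambda}$. By enlarging the boxes slightly we arrange that the endpoints of their sides are pairwise distinct real numbers, over all $\lambda$, all boxes and all coordinate directions. Choose $0<\rho<\delta$ such that these numbers are more than $4\rho$ apart.

Call a point of $I^{U_\lambda}$ \emph{clear} if its distance from the boundary of every box in the list is at least $\rho$. Let $D_Q$ be the set of clear points for which $Q$ is the first box containing them. The clear points form a compact set that avoids all the boundaries, so the $D_Q$ partition it into compact sets.

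Choose numbers $\gamma_Q$ with $|\gamma_Q-\psi^0_\lambda(z_Q)|<\varepsilon$, all of them together linearly independent over $\mathbb Q$. By the Tietze theorem there is $\psi\in\mathcal X$ with $\psi_\lambda=\gamma_Q$ on $D_Q$ and $\|\psi_\lambda-\psi_\lambda^0\|\le2\varepsilon$. It remains to show that $\psi\in\mathcal O(F)$.

\emph{Step 2: away from the walls.} Call the $i$th pair clear at $x$ if $x_{v_i}$ and $x_{v_i'}$ are both clear. In that case $\Psi_i(x)=\gamma_Q+2\gamma_{Q'}$, and this number determines the boxes $Q\ni x_{v_i}$ and $Q'\ni x_{v_i'}$. By (A1) it determines $x$ to within $\delta$. Only finitely many such numbers occur, so there is a continuous $\tilde g_i:\R\to[-1,1]$ with $|\tilde g_i(\Psi_i(x))-F(x)|\le\varepsilon$ whenever the $i$th pair is clear at $x$. If $\mu(x)$ is the number of pairs that are not clear at $x$, then pointwise
\begin{equation}\label{e3}
\Bigl|\sum_i\tilde g_i(\Psi_i)-(r-\mu)F\Bigr|\le\mu+r\varepsilon .
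\end{equation}

\emph{Step 3: near the walls.} Fix a continuous $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. A \emph{wall} is a tuple $e=(v,Q,l,\alpha)$, where $v=(\lambda,a)$ is one of the $2r$ views, $Q$ is a box for $\lambda$, $l\in U_\lambda$, and $\alpha$ is an endpoint of the $l$th side of $Q$. Put
\[
\omega_e(x)=\zeta\bigl(|x_{l+a}-\alpha|/\rho\bigr).
\]
For each $u\in\Z_n$, at most one wall with $l+a=u$ has $\omega_e(x)\ne0$. Indeed, $x_u$ determines $\alpha$, the number $\alpha$ determines $\lambda$, $Q$ and $l$, and then $a=u-l$. Hence
\begin{equation}\label{e4}
\sum_e\omega_e\le n .
\end{equation}

By (A2) we can choose, for each wall $e$, a set $J_e$ of $q$ indices of blocks that are seen by $v$ and do not contain $l+a$. Let $\pi_ex$ be the point obtained from $x$ by replacing $x_u$ with $(z_Q)_{u-a}$ for all $u$ in these blocks. Define
\[
\chi_{e,j}(x)=\zeta\Bigl(\frac1{2\delta}\max_{u\in B_j}|x_u-(z_Q)_{u-a}|\Bigr)\quad(j\in J_e),
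\qquad
\nu=\sum_e\omega_e\prod_{j\in J_e}\chi_{e,j}.
\]
Suppose that $x_v$ is not clear. Then it is within $\rho$ of a face of some box $Q$, and so within $\rho+\delta<2\delta$ of $z_Q$. The corresponding wall contributes $1$ to $\nu(x)$. Different pairs consist of different views, so
\begin{equation}\label{e5}
\mu\le\nu\le n .
\end{equation}

Now put
\[
S(x)=\sum_e\omega_e(x)F(\pi_ex)\Bigl[\prod_{j\in J_e}\chi_{e,j}(x)-\prod_{j\in J_e}\bigl(\chi_{e,j}(x)-\tfrac12\bigr)\Bigr].
\]
Where the first product is nonzero, $\pi_ex$ is within $4\delta$ of $x$. The second product has absolute value at most $2^{-q}$. So \eqref{e4} gives
\begin{equation}\label{e6}
|S-\nu F|\le n\varepsilon+n2^{-q}.
\end{equation}
On the other hand, the bracket equals
\[
\sum_{J\subsetneq J_e}2^{|J|-q}\prod_{j\in J}\bigl(\chi_{e,j}-\tfrac12\bigr).
\]
Each of these $2^q-1$ terms has absolute value at most $2^{-q}$ and ignores $B_j$ for $j\in J_e\setminus J$. The factor $\omega_e(x)F(\pi_ex)$ ignores $B_j$ for every $j\in J_e$. Assigning each term to one block that it ignores, we obtain $S=\sum_jS_j$, where $S_j$ is continuous, ignores $B_j$, and satisfies $\|S_j\|\le n$.

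\emph{Step 4: the estimate.} Let $P=\sum_i\tilde g_i(\Psi_i)+2S$. By \eqref{e3} and \eqref{e6},
\[
|P-(r-\mu+2\nu)F|\le\mu+2n2^{-q}+L\varepsilon .
\]
By \eqref{e5} we have $0\le r-\mu+2\nu\le L$ and $\nu\ge\mu$. Therefore
\[
\Bigl|F-\frac PL\Bigr|
\le1-\frac{r-\mu+2\nu}{L}+\frac{\mu+2n2^{-q}}{L}+\varepsilon
\le1-\frac{r-2n2^{-q}}{L}+\varepsilon<\theta .
\]
The functions $g_i=\tilde g_i/L$ and $F_j=2S_j/L$ show that $\psi\in\mathcal O(F)$.
\end{proof}

\begin{theorem}\label{rep}
For every admissible system there is $\psi\in\mathcal X$ such that each $F\in C(I^n)$ equals $\sum_ig_i(\Psi_i)+\sum_jF_j$, where $g_i\in C(\R)$ and $F_j\in C(I^n)$ ignores $B_j$.
\end{theorem}

\begin{proof}
By Baire's theorem, some $\psi$ lies in $\mathcal O(F)$ for all $F$ in a countable dense subset of the unit sphere of $C(I^n)$. Fix $\theta<\theta'<1$. By density and scaling, every $F\in C(I^n)$ admits $g_i$ and $F_j$ of norm at most $\|F\|$ that leave a residual of norm at most $\theta'\|F\|$. Apply this to the successive residuals and add the results. The series defining each $g_i$ and each $F_j$ converges uniformly, and the residuals tend to zero.
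\end{proof}

The lower bounds in Theorems \ref{t1} and \ref{t2} come from the following lemma.

\begin{lemma}\label{collision}
Let $R,q\ge1$, and let $V_1,\dots,V_q\subseteq\Z_n$ be pairwise disjoint, with $|V_j|=R2^{j-1}+1$ for $j<q$ and $|V_q|=R(2^{q-1}-1)+1$. There is $F\in C(I^n)$ with $\|F\|=1$ and the following property. If $H=\sum_{j=1}^qH_j$, where $H_j:I^n\to\R^R$ is continuous and ignores $V_j$, then $\|F-g\circ H\|\ge1$ for every $g:\R^R\to\R$.
\end{lemma}

\begin{proof}
For $j<q$ put $a_j=R2^{j-1}$, and identify $\R^{V_j}$ with the real univariate polynomials of degree at most $a_j$. Identify $\R^{V_q}$ with those of degree at most $a_1+\dots+a_{q-1}$. For $y=(y_1,\dots,y_{q-1})$ in the product of the Euclidean unit spheres $S^{a_j}$, let $x^\pm(y)$ have the blocks
\[
y_1,\ \dots,\ y_{q-1},\ \pm\frac{y_1\cdots y_{q-1}}{|y_1\cdots y_{q-1}|_2}
\]
and all other coordinates zero. These maps are continuous, because a product of nonzero polynomials is nonzero. Their images are disjoint compact sets. Choose a continuous $F:I^n\to[-1,1]$ with $F(x^\pm(y))=\pm1$. It suffices to find a zero of $f(y)=H(x^+(y))-H(x^-(y))$. For $q=1$ this is immediate, so let $q\ge2$.

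For $J\subseteq\{1,\dots,q-1\}$ consider the Fourier coefficient
\[
f_J(y)=\sum_{\xi\in\{\pm1\}^{q-1}}\Bigl(\prod_{j\in J}\xi_j\Bigr)f(\xi_1y_1,\dots,\xi_{q-1}y_{q-1}).
\]
The coefficient $f_\emptyset(y)$ is the alternating sum of $H$ over the $2^q$ points obtained by changing the signs of the blocks of $x^+(y)$. It vanishes because $H_j$ ignores $V_j$.

The other coefficients together form a section of the vector bundle $\bigoplus_{J\ne\emptyset}\bigl(\bigotimes_{j\in J}\mathcal L_j\bigr)^{\oplus R}$ over $\prod_j\R P^{a_j}$, where $\mathcal L_j$ is the tautological line bundle of the $j$th factor. Its top Stiefel--Whitney class is
\[
\prod_{J\ne\emptyset}\Bigl(\sum_{j\in J}u_j\Bigr)^R\in\mathbb F_2[u_1,\dots,u_{q-1}]\big/\bigl(u_1^{a_1+1},\dots,u_{q-1}^{a_{q-1}+1}\bigr).
\]
Exactly $2^{j-1}$ sets $J$ have largest element $j$. So in the lexicographic order with $u_{q-1}>\dots>u_1$, the leading monomial of this product is $\prod_ju_j^{a_j}$, and the class is nonzero. Hence the section has a zero. There all the $f_J$ vanish, and so does $f$.
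\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $2r$ different indices $\lambda$, each giving one view with shift zero. Let $v_i$ see $\Z_n\setminus B_1$ and let $v_i'$ see $\Z_n\setminus B_2$. With $q=N-2$, this system is admissible when $n<r2^{N-3}$. Theorem \ref{rep} then gives \eqref{e1}.

Conversely, apply Lemma \ref{collision} with $q=N$ and $R=r+1$. Its sets have total size $(r+1)(2^N-2)+N\le3r2^N$, so we may take $B_j=V_j$. Every function \eqref{e1} factors through $H=(\psi_1+\psi_1',\dots,\psi_r+\psi_r',\sum_jF_j)$, which has the form required by the lemma.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s3}
Put $t=(n-k)/s$, so that $p=m/t$. We call the sets $\{us,\dots,us+s-1\}$, $u\in\Z_m$, \emph{cells}. Window $j$ sees everything except its \emph{blind spot}
\[
A_j=\{(j-t)s,\dots,js-1\},
\]
which consists of $t$ consecutive cells. We first reduce the problem to continuous blocks.

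\begin{lemma}\label{net}
If $g$ and $h$ in \eqref{e2} are arbitrary continuous maps, then on any compact set $G$ is a uniform limit of CNNs with $c$ channels.
\end{lemma}

\begin{proof}
By Cybenko's theorem \cite{Cyb}, finite sums of terms $\beta\varphi(w\cdot y+b)$ are dense in the continuous functions on any compact subset of a Euclidean space. Approximate $g$ by such a sum on a compact neighborhood of the range of $(h(\bx_1),\dots,h(\bx_m))$. The approximant is uniformly continuous there, so it remains to approximate the components of $h$ closely enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Upper bound.} Let $c=\lceil2^{9-p}s\rceil$. If $p\le9$, then $c\ge s$, and $h$ can copy the first $s$ entries of its window. This passes on the whole input. Assume from now on that $p>9$.

The windows $j=t+1,\dots,m$ contain the marker, at different positions. As $x$ runs through $E$, they therefore run through disjoint compact subsets of $\R^k$. By the Tietze theorem, any continuous maps $h_j:E\to\R^c$ that ignore $A_j$, for $t<j\le m$, have the form $h_j(x)=h(\bx_j)$ with a single continuous $h$.

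Take the blocks $B_u=A_{ut}$ for $u=2,\dots,\lfloor p\rfloor$. Let $r_0=\lfloor(m-t)/4\rfloor$. Since $m>9t$,
\[
r_0\ge(m-4t)/4>m/8>t .
\]
For $i=1,\dots,2r_0$ put $j_i=t+2i-1$ and $Z_i=A_{j_i}\cup A_{j_i+1}$. The windows $j_i$ and $j_i+1$ are all distinct and lie between $t+1$ and $m$. The set $Z_i$ consists of the $t+1$ cells numbered $2i-1,\dots,2i-1+t$. So it meets at most two blocks, and $Z_i\cap Z_{i+r_0}=\emptyset$ for $i\le r_0$.

For each channel $\kappa\le c$ and each $i\le2r_0$, take a separate inner function $\psi_{\kappa,i}$ of the coordinates outside $Z_i$, with shift zero. Pair $(\kappa,i)$ with $(\kappa,i+r_0)$ for $i\le r_0$. Then (A1) and (A2) hold with $r=cr_0$ and $q=\lfloor p\rfloor-4$. Condition (A3) holds because
\[
r2^q>\frac{cm}{8}\,2^{p-5}\ge2ms=2n .
\]
Extend the target $F\in C(E)$ continuously to $I^n$. Theorem \ref{rep} gives
\[
F=\sum_{\kappa\le c}\sum_{i\le r_0}g_{\kappa,i}(\psi_{\kappa,i}+2\psi_{\kappa,i+r_0})+\sum_uF_u .
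\]

Let $\eta>0$. In channel $\kappa$, let window $j_i$ output $\psi_{\kappa,i}$ and let window $j_i+1$ output $-\psi_{\kappa,i}$. Let the remaining windows with $t<j\le m$ output zero. Then, for each $u$, add $\eta F_u$ to channel $1$ of window $ut$. The resulting outputs $h_{j,\kappa}$ ignore $A_j$. The inner functions cancel in the sum over all these windows, so $\sum_{j>t}h_{j,1}=\eta\sum_uF_u$. Consequently
\[
\sum_{\kappa\le c}\sum_{i\le r_0}g_{\kappa,i}\bigl(h_{j_i,\kappa}+2h_{j_{i+r_0},\kappa}\bigr)+\frac1\eta\sum_{j=t+1}^mh_{j,1}
\]
tends to $F$ uniformly on $E$ as $\eta\to0$. Lemma \ref{net} now gives $c^*(E)\le c$.

\emph{Lower bound.} Let $c\le2^{-p}s/(8p)$. Put $R=cm$, $q_0=\lceil p\rceil+1$, and $w_j=\lceil R2^j/s\rceil$ for $1\le j\le q_0$. Then
\[
\sum_{j=1}^{q_0}(w_j-1)<\frac{R2^{q_0+1}}{s}<\frac{cm2^{p+3}}{s}\le\frac mp=t .
\]
So the integers $t-w_j+1$ are positive, and their sum exceeds $(q_0-1)t\ge m$. We can thus divide the windows into $q\le\min(q_0,m)$ nonempty runs of consecutive windows, the $j$th run having at most $t-w_j+1$ members.

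The blind spots in the $j$th run have at least $w_j$ cells in common, and hence at least $R2^j-1$ coordinates other than the marker. Since $q\le R$, the sizes in Lemma \ref{collision} satisfy $|V_1|+\dots+|V_j|\le R2^j-1$ for all $j\le q$. We can therefore choose disjoint sets $V_1,\dots,V_q$ of those sizes one after another, with $V_j$ avoiding the marker and lying in every blind spot of the $j$th run.

Let $H=(h_1(\bx_1),\dots,h_m(\bx_m))$. Let $H_j$ agree with $H$ in the entries of the $j$th run and be zero in the others. Then $H=\sum_jH_j$ and $H_j$ ignores $V_j$. Lemma \ref{collision}, applied to the cube $E$ after rescaling its free coordinates, gives the required $F$.
\end{proof}

The marker allowed different windows to do different jobs. The next theorem describes what happens without it. Since $E\subset I^n$, the lower bound of Theorem \ref{t2} also holds for $c^*(I^n)$.

\begin{theorem}\label{t3}
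There is an absolute constant $C$ such that:
\begin{itemize}
\item[(a)] $c^*(I^n)\le\lceil2^{9-p}s\rceil+p$;
\item[(b)] $c^*(I^n)\ge2$ if $p\le s$;
\item[(c)] $c^*(I^n)\le2$ if $p\ge C\log_2^2(2s)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(\tau x)_a=x_{a+s}$. If $f$ ignores $A_j$, then $f\circ\tau^i$ ignores $A_{j+i}$. We regard a channel as a continuous function $f$ on $I^n$ that ignores $A_0$. Its output at window $j$ is $f\circ\tau^j$. By Lemma \ref{net}, the upper bounds may use any such channels.

(a) As before we may assume $p>9$. Take $c=\lceil2^{9-p}s\rceil$ inner functions with $U_\lambda=\{0,\dots,k-1\}$. For $1\le j\le\lfloor m/2\rfloor$, pair the view $(\lambda,js)$ with $(\lambda,(j+\lfloor m/2\rfloor)s)$. Paired views have disjoint blind spots. Take the blocks $A_{ut}$, $1\le u\le\lfloor p\rfloor$. Each view sees all but at most two of them, so we put $q=\lfloor p\rfloor-3$. Then $r2^q>(cm/3)2^{p-4}>2n$. Apply Theorem \ref{rep}, and use one channel for each $\psi_\lambda$ and one for each $F_u\circ\tau^{-ut}$.

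(b) We have $|A_0|=ms/p\ge m$. Identify $\R^m$ with the space of $m$ of the coordinates in $A_0$. Take an interior point $x^0$ of $I^n$ with distinct entries. For small $\varepsilon>0$, the spheres $\tau^i(x^0+\varepsilon S^{m-1})$, $1\le i\le m$, are disjoint subsets of $I^n$. So there is $F\in C(I^n)$ with $F(\tau^i(x^0+\varepsilon y))=y_i$ for all $i$ and all $y\in S^{m-1}$.

Let $G$ have one channel. Its output at window $0$ is constant on $x^0+\varepsilon S^{m-1}$. By the Borsuk--Ulam theorem, the other $m-1$ outputs agree at two points $x^0\pm\varepsilon y$. Applying $\tau^i$ only permutes the outputs, so $G$ agrees at the two points $\tau^i(x^0\pm\varepsilon y)$ for every $i$. Hence $\|F-G\|\ge\max_i|y_i|\ge m^{-1/2}$.

(c) Let $\ell=2\lceil\log_2s\rceil+8$. By the construction of Erd\H{o}s and Tur\'an \cite{ET}, there is a set $T_0\subseteq\{0,\dots,K\}$ of $\ell+1$ integers, with $0\in T_0$ and $K=O(\ell^2)$, whose differences $u-u'$ for $u\ne u'$ are all distinct. Put $T=T_0\setminus\{0\}$. Choose $C$ so that the hypothesis implies $p\ge4K+4$ and $p\ge48\ell(\ell+1)$. Define
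\[
B_u=\bigcup_{u'\in T_0\setminus\{u\}}A_{(u-u')t}\quad(u\in T),\qquad Z=\bigcup_{u\in T_0}A_{-ut}.
\]
The $\ell$ blocks $B_u$ are disjoint, because the differences are distinct and $(2K+1)t\le m$.

Use one inner function $\psi$ of the coordinates outside $Z$. Its view with shift $is$ is $\psi\circ\tau^i$. Pair $i$ with $i'=i+\lfloor m/2\rfloor$ for $1\le i\le\lfloor m/2\rfloor$. Condition (A1) holds because $Z$ lies in $(K+1)t\le m/4$ consecutive cells.

Each of the $\ell+1$ blind spots forming $Z$ meets each of the $\ell^2$ blind spots forming the blocks for fewer than $2t$ shifts $i\in\Z_m$. So $Z+is$ meets more than $\ell/2$ blocks for fewer than $4t\ell(\ell+1)\le m/12$ values of $i$. Discard the pairs that contain such a value. There remain $r>m/3-m/12=m/4$ pairs. They satisfy (A2) with $q=\ell/2-1$, and $r2^q>(m/4)\cdot8s=2n$. Theorem \ref{rep} gives
\[
F=\sum_ig_i\bigl(\psi\circ\tau^i+2\psi\circ\tau^{i'}\bigr)+\sum_{u\in T}F_u .
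\]

For $\eta>0$ define
\[
f_1=\psi+\eta\sum_{u\in T}F_u\circ\tau^{-ut},\qquad
f_2=\sum_{u'\in T}\psi\circ\tau^{u't}+\eta\sum_{\substack{u,u'\in T\\u\ne u'}}F_u\circ\tau^{(u'-u)t}.
\]
By the choice of $Z$ and $B_u$, every summand ignores $A_0$, so $f_1$ and $f_2$ are channels. Their outputs determine
\[
\frac1\eta\Bigl(\sum_{u'\in T}f_1\circ\tau^{u't}-f_2\Bigr)=\sum_{u\in T}F_u .
\]
Also $f_1\circ\tau^i\to\psi\circ\tau^i$ uniformly as $\eta\to0$. Substituting these outputs into the representation of $F$ proves (c).
\end{proof}

\section{Numerical examples}
Table \ref{tab} evaluates Theorem \ref{t2} for one channel. The entries come from the inequalities $8p2^p\le s$ and $p\ge\log_2s+9$; no network was trained.

\begin{table}[h]
\centering
\caption{Universality of single-channel CNNs on the marked cube.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Stride $s$ & $2^{10}$ & $2^{20}$ & $2^{40}$ & $2^{100}$\\
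\midrule
Not universal for $p\le$ & 4 & 13 & 32 & 90\\
Universal for $p\ge$ & 19 & 29 & 49 & 109\\
\bottomrule
\end{tabular}
\end{table}

For instance, take $s=2^{20}$, $m=29$ and $k=n-s$. The input has $n=30{,}408{,}704$ entries, and each window misses $1{,}048{,}576$ of them. The first block passes on $29$ real numbers, and the architecture is universal.

\section{Conclusion}
With circular padding, the number of channels needed for uniform approximation decreases like $2^{-p}s$, where $1/p$ is the fraction of the input that a window misses. On marked inputs, Chang's single-channel architecture becomes universal at $p=(1+o(1))\log_2s$, and no network with continuous features and the same windows lowers this threshold to leading order. On unmarked inputs, exactly two channels are needed for $C\log_2^2(2s)\le p\le s$.

The bounds of Theorem \ref{t1} differ by a factor of $24$. Those of Theorem \ref{t2} differ, apart from rounding, by a factor of order $p$, which we have not removed. The results concern density only. They give no bound on the number of hidden neurons, and the factor $1/\eta$ makes our networks sensitive to errors in the intermediate values. It remains open how many neurons, and how much numerical precision, a logarithmic bottleneck requires.

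\begin{thebibliography}{99}
\bibitem{BGKL} L. Babai, A. G\'al, P. G. Kimmel and S. V. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.} 33 (2003), 137--166.
\bibitem{Chang} W. Chang. Continuous approximation by convolutional neural networks with a sigmoidal function. arXiv:2209.13332, 2022.
\bibitem{Cyb} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2 (1989), 303--314.
\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16 (1941), 212--215.
\bibitem{Gro} V. Grolmusz. The BNS lower bound for multi-party protocols is nearly optimal. \emph{Inform. and Comput.} 112 (1994), 51--54.
\bibitem{HLX} J. He, L. Li and J. Xu. Approximation properties of deep ReLU CNNs. arXiv:2109.00190, 2021.
\bibitem{Kah} J.-P. Kahane. Sur le th\'eor\`eme de superposition de Kolmogorov. \emph{J. Approx. Theory} 13 (1975), 229--234.
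\bibitem{Kol} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.
\bibitem{LSL} T. Lin, Z. Shen and Q. Li. On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047, 2022.
\bibitem{MVZ} P. Mani-Levitska, S. Vre\'cica and R. \v{Z}ivaljevi\'c. Topology and combinatorics of partitions of masses by hyperplanes. \emph{Adv. Math.} 207 (2006), 266--296.
\bibitem{Ste} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.} 50 (1985), 13--53.
\bibitem{SNS} A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem{Wag} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23 (2022).
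\bibitem{WW} Z. Wang and L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404, 2023.
\bibitem{Zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.} 48 (2020), 787--794.
\end{thebibliography}

\end{document}
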